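# A Dichotomy for the Query Complexity of Determinate and Infinite-Population Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a function-free probabilistic logic program with rational probabilities, and fix which of its literals can be observed. We study the problem of computing the probability of a set of observable ground literals. Under the well-founded semantics, we show that it is either polynomial or #P-hard, by a decidable criterion, for every determinate normal program, and for every normal program over an infinite population with no database. Predicates may be hidden and may have any arity. In the infinite setting the dichotomy also holds for unconditional lower probabilities of disjunctive programs. We derive a counting version of Schaefer's theorem for graphs, and show that stratified programs with hidden predicates have no such dichotomy over finite populations unless P = PP.

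## 1 Introduction

This paper asks which probabilistic logic programs admit efficient exact inference. Cozman and Mauá [8] charted the complexity of inference when the program is part of the input. They closed by asking about *query complexity*, where the program is fixed and the query varies. Query complexity is known for several classes of programs and relational Bayesian networks [9, 10]; for stratified programs, for instance, it is PP-complete. Such a result says that some program in the class is hard. It does not tell a modeler whether the program at hand is.

We answer this question for every program in the first three rows of Table 1. A program is *determinate* if each variable in the body of a rule also occurs in its head. Every stratified program whose probabilities do not depend on the population size is equivalent to a determinate one [20].

| Programs | Population | Quantity | Query complexity of each program |
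|---|---|---|---|
| Determinate normal, well-founded | finite, with database | $\mathbb P(\mathbf Q)$ | FP or #P-hard; decidable criterion |
| Normal, well-founded | infinite, no database | $\mathbb P(\mathbf Q)$ | FP or #P-hard; decidable criterion |
| Disjunctive, credal | infinite, no database | $\underline{\mathbb P}(\mathbf Q)$ | FP or #P-hard |
| Stratified, with hidden predicates | finite | $\mathbb P(\mathbf Q)$ | may be neither, if P ≠ PP |

**Table 1.** Results for function-free programs with rational probabilities. Hardness is under polynomial-time Turing reductions.

The closest earlier result is the dichotomy for counting constraint satisfaction (#CSP) of Bulatov [6] and of Dyer and Richerby [15], which corresponds to unary probabilistic facts. Facts of higher arity cannot be wired together freely: two triangles that share two edges also share the third. One can still translate inference into #CSP, but hardness of that #CSP does not obviously transfer back. Bridges and Samperton [5] meet a similar gap for state sums on 3-manifolds. For undirected graphs, Bodirsky and Pinsker [4] classified the corresponding decision problem. Dichotomies for probabilistic databases [2, 12] concern a different problem, in which one Boolean query is fixed and the input sets the probability of each fact.

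Our algorithm is that of Dyer and Richerby, applied to a suitable translation. The main contribution is the proof that every program it misses, in the first three rows, is #P-hard.

Section 2 collects background, and Section 3 reduces programs to finite objects called local models. Section 4 proves the results, and Section 5 lists what remains open.

## 2 Background

We use standard logic programming terminology [8, 13], with no function symbols. For a ground normal program and sets of atoms $I,J$, let $T(I,J)$ be the set of heads of rules whose positive subgoals lie in $J$ and whose negated atoms lie outside $I$. Let $\Lambda(I)$ be the least fixpoint of $T(I,\cdot)$. In the *well-founded model*, the true atoms form the least fixpoint of $\Lambda\circ\Lambda$, and the false atoms are those outside its greatest fixpoint.

Here is a running example. Stations exchange bits over links that may be noisy. A faulty station raises an alarm on each of its noisy links. A bit sent around a triangle returns inverted if it crosses an odd number of noisy links. The following program is determinate:

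```
alarm(X,Y)  :- faulty(X), noise(X,Y).
flip(X,Y,Z) :- noise(X,Y), not noise(Y,Z).
flip(X,Y,Z) :- not noise(X,Y), noise(Y,Z).
odd(X,Y,Z)  :- flip(X,Y,Z), not noise(Z,X).
odd(X,Y,Z)  :- not flip(X,Y,Z), noise(Z,X).
```

We write FP for the functions computable in polynomial time, and $[k]$ for $\{1,\dots,k\}$. Call a nonnegative matrix $M$ *balanced* if, for all rows $x,x'$ and columns $y,y'$,

$$M(x,y)^2\,M(x,y')\,M(x',y')=M(x,y)\,M(x,y')^2\,M(x',y).\tag{1}$$

This says that two columns are proportional whenever their supports meet. Equivalently, apart from zero rows and columns, $M$ can be permuted into block-diagonal form with blocks of rank one.

We rely on three published theorems.

**Fact A** (Bulatov and Grohe [7]). *Let $A$ be a symmetric nonnegative integer matrix that is not balanced. Given a multigraph $H$, it is #P-hard to compute $Z_A(H)=\sum_f\prod_{uv\in E(H)}A(f(u),f(v))$, where $f$ ranges over maps from the vertices of $H$ to the indices of $A$.*

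**Fact B** (Dyer and Richerby [15]). *Let $\Gamma$ be a finite set of relations on a finite domain. Suppose that for every relation $\rho$ definable from $\Gamma$ and equality by conjunction and existential quantification, and every division of its coordinates into three blocks, the matrix $M(x,y)=|\{z:(x,y,z)\in\rho\}|$ is balanced. Then counting the solutions of a conjunction of constraints from $\Gamma$ is in FP.*

**Fact C** (Abramson and Harrington [1]; Nešetřil and Rödl [18]). *Fix a finite relational vocabulary, a number $r$ and a finite set of labels. For every finite linearly ordered structure $U$ there is a finite linearly ordered structure $W$ with the following property. However the subsets of $W$ of size at most $r$ are labeled, $W$ contains an induced copy of $U$ in which isomorphic ordered substructures have the same label.*

Fact C follows from the usual statement by one application per isomorphism type. Nullary symbols are simply copied from $U$ to $W$.

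## 3 Probabilistic logic programming

A probabilistic program consists of finitely many rules and probabilistic facts $\alpha::A$, with $\alpha$ rational. We ground it over its own constants and a *population* $V$ of further constants. Each ground probabilistic fact is kept independently with its probability, which yields a *total choice* [19]. A *database* is a set of additional ground facts on designated predicates.

Along with the program we fix, for each predicate, whether its positive literals are *observable* and whether its negative literals are. Making everything observable gives the queries of [8], and allowing only positive literals gives their positive queries. A predicate with no observable literal is *hidden*.

The *inference problem* of the program takes a finite set $\mathbf Q$ of observable ground literals. We consider three settings.

- **(a)** The program is normal and determinate. The input also lists a finite population and a database. The output is $\mathbb P(\mathbf Q)$, the probability that the well-founded model contains $\mathbf Q$.
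- **(b)** The program is normal, the population is countably infinite, and there is no database. The output is $\mathbb P(\mathbf Q)$.
- **(c)** As in (b), but the program may be disjunctive, and almost every total choice has a stable model. The output is $\underline{\mathbb P}(\mathbf Q)$, the probability that all stable models satisfy $\mathbf Q$.

In (c) we adopt as a definition the formula that gives lower probabilities for finite programs under the credal semantics [8].

To complete the running example, add $\mu::\mathsf{faulty}(X)$ and $\nu::\mathsf{noise}(X,Y)$, with $0<\mu,\nu<1$. If only alarm is observable, inference is polynomial, because stations are independent and we can condition on whether each is faulty. If only odd is observable and $\nu=1/2$, inference is polynomial by Gaussian elimination. We will see that the two kinds of observation together are hard.

All three settings reduce to one finite formalism. Fix a number $r$, and call a set *small* if it has at most $r$ elements. A *base* is a finite linearly ordered structure in a fixed finite relational vocabulary, possibly empty. We identify a small subset $S$ of a base with $[|S|]$ through the order. The structure induced on it is the *sort* of $S$. There are finitely many sorts.

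A *local model* specifies two things.

1. Nonempty finite sets $D_0,\dots,D_r$. A *world* $\omega$ on an ordered set gives each small subset $S$ a value $\omega_S\in D_{|S|}$. We write $\omega|S$ for its restriction to the subsets of $S$, and $\Omega_k$ for the set of worlds on $[k]$.
2. For each sort of size $k$, a family of subsets of $\Omega_k$, called its *tests*.

The *evaluation problem* takes a base $V$ and a list of pairs $(S,R)$, where $S\subseteq V$ is small and $R$ is a test of the sort of $S$. It asks for the probability that a uniformly random world on $V$ satisfies $\omega|S\in R$ for every listed pair.

The infinite case of the next lemma uses the standard argument behind zero-one laws [3, 20].

**Lemma 1.** *In each of (a), (b) and (c), the inference problem of a program is polynomial-time equivalent to the evaluation problem of a local model. In (a) and (b) this model is computable from the program.*

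*Proof.* The *scope* of a ground atom is the set of population constants in it. Let $r$ be the largest arity, and $m$ a common denominator of the probabilities. Give each ground probabilistic fact $\alpha::A$ an independent uniform seed in $[m]$, and keep the fact if its seed is at most $\alpha m$. Let $D_k$ be the set of seed assignments to the ground probabilistic facts of scope exactly $[k]$. Worlds are then seed assignments. A database becomes a base once we order the population and introduce a relation symbol for each way of filling some arguments of a database predicate with program constants.

It suffices to show that whether a literal of scope $S$ holds depends only on $\omega|S$ and the database on $S$, invariantly under renaming. The tests of a sort of size $k$ are then the sets of worlds in which the observable literals of scope $[k]$ hold. Each observable literal gives a pair $(S,R)$, and each pair comes from a literal.

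In (a), the scope of each subgoal of a ground rule is contained in that of its head. So $T$ commutes with restriction to the atoms whose scope lies in $S$, and so do the fixpoint iterations. The tests are found by running the program on small populations.

In (b) and (c), call a world on $V$ *generic* if, for every finite $S$, every extension of $\omega|S$ to one more constant is realized by some element of $V\setminus S$. Each element realizes a given extension independently with the same positive probability, so almost every world is generic. By back-and-forth, an isomorphism between finite parts of two generic worlds extends to an isomorphism of the worlds. Isomorphisms preserve the well-founded model and the set of stable models. Hence, on generic worlds, $\omega|S$ determines whether a literal of scope $S$ is in the well-founded model, and whether it holds in all stable models. For (c), note also that $\mathbf Q$ holds in all stable models exactly when each of its literals does.

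To compute the tests in (b), consider sets of atoms in which membership depends only on the isomorphism type of the atom together with the world on its scope. Each is described by a finite table, and there are finitely many tables. If $I$ and $J$ have this form, so does $T(I,J)$. Its table is obtained by listing the groundings of each rule up to renaming, together with the worlds on their constants; by genericity, every extension of the world on the head's scope occurs. All fixpoint iterations can therefore be run on tables, and they terminate. □

## 4 Complexity results

A *switch* for a local model consists of a permutation $\psi_s$ of $\Omega_k^4$ for each sort $s$ of size $k$, such that:

- **(S1)** $\psi_s(R^4)=R^4$ for every test $R$ of sort $s$;
- **(S2)** $\psi_s(z)|I=\psi_{s|I}(z|I)$ for all $z\in\Omega_k^4$ and $I\subseteq[k]$, with restriction applied to each component;
- **(S3)** $\psi_s(a,a,a,b)=(a,a,a,b)$ and $\psi_s(a,b,a,b)=(a,b,b,a)$ for all $a,b\in\Omega_k$.

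Whether a switch exists can be decided by exhaustive search. The idea of expressing balance by symmetries of a power is due to Dyer and Richerby [15].

**Theorem 1.** *If a local model has a switch, its evaluation problem is in FP. Otherwise it is #P-hard.*

We prove this in five lemmas, beginning with the algorithm.

**Lemma 2.** *If there is a switch, evaluation is in FP. This remains true if the input may also prescribe $\omega|S$ for any small sets $S$.*

*Proof.* Let $\Delta$ be the set of pairs $(s,a)$, where $s$ is a sort of some size $k$ and $a\in\Omega_k$. Let $\Gamma$ contain:

- the unary relations $\{s\}\times R$, where $R$ is a test of sort $s$, a singleton, or all of $\Omega_k$;
- the binary relations $\{((s,a),(s|I,a|I)):a\in\Omega_k\}$, for $I\subseteq[k]$.

Given an instance, create one variable for each small set, and impose its sort, its restrictions, its tests and any prescribed value. The solutions correspond bijectively to the worlds to be counted. It remains to check the hypothesis of Fact B.

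Define a permutation $\Psi$ of $\Delta^4$. On a quadruple whose entries all have sort $s$, apply $\psi_s$. On any other quadruple, exchange the last two entries if the first two differ, and otherwise do nothing. Then $\Psi$ satisfies (S3) for all $a,b\in\Delta$.

For a relation $\rho$ on $\Delta$, regard $\rho^4$ as a relation of the same arity on $\Delta^4$. By (S1)–(S3), $\Psi$ maps $\rho^4$ onto itself for each $\rho\in\Gamma$. Taking fourth powers commutes with conjunction and existential quantification, so the same holds for every $\rho$ in Fact B.

Thus $\Psi$ is a bijection from the tuples of $\rho^4$ whose first two blocks are $(x,x,x,x')$ and $(y,y',y,y')$ to those whose first two blocks are $(x,x,x,x')$ and $(y,y',y',y)$. Counting both sets gives (1). □

For hardness we work with objects more general than queries, in which the same constants may carry several independent copies of a random fact.

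Let $W$ be a base, whose elements we call *colors*. A *complex* over $W$ is a finite set $K$ of *cells*. Each cell $c$ has a small set $\chi(c)\subseteq W$ of colors, a set of tests of the sort of $\chi(c)$, and a *face* $c|J\in K$ for each $J\subseteq\chi(c)$. We require

$$\chi(c|J)=J,\qquad c|\chi(c)=c,\qquad (c|J)|J'=c|J'\quad(J'\subseteq J).$$

Cells with zero, one and two colors are *roots*, *vertices* and *edges*. The vertices of a cell are its faces with one color. Distinct cells may have the same vertices. A *subcomplex* is a subset closed under faces.

A *state* $\sigma$ assigns to each cell $c$ a value in $D_{|\chi(c)|}$. It gives $c$ the world $\sigma[c]=(\sigma(c|J))_{J\subseteq\chi(c)}$. It is *valid* if, for every $c$, this world passes all tests on $c$.

A *gadget* $(K,K_1,K_2)$ is a complex with two subcomplexes. For states $x$ of $K_1$ and $y$ of $K_2$, let $M(x,y)$ be the number of valid states of $K$ that extend both. The gadget is *balanced* if $M$ is. It is *proper* if:

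- **(P1)** distinct cells have distinct vertex sets;
- **(P2)** for each $L\in\{K_1,K_2,K_1\cup K_2\}$, every cell outside $L$ has a vertex outside $L$.

Proper gadgets can be assembled into actual queries.

**Lemma 3.** *If some proper gadget is unbalanced, evaluation is #P-hard.*

*Proof.* Let $H$ be a connected bipartite multigraph with at least one edge and a chosen left side. Take a copy of $K$ for each edge. Identify the copies of $K_1$ at edges with the same left end, and the copies of $K_2$ at edges with the same right end. The resulting complex $K_H$ has

$$\sum_{(x_u),(y_v)}\ \prod_{uv\in E(H)}M(x_u,y_v)\tag{2}$$

valid states, where $u$ ranges over left vertices and $v$ over right vertices.

A cell of $K_1\cap K_2$ has one copy in $K_H$. A cell of $K_1\setminus K_2$ has one per left vertex, a cell of $K_2\setminus K_1$ has one per right vertex, and any other cell has one per edge. So a cell of $K_H$ is determined by its vertices: by (P1) they determine which cell of $K$ it copies, and by (P2) they determine which copy it is.

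Let $V$ be the set of vertices of $K_H$, ordered by color with ties broken arbitrarily. Let a relation hold of a tuple in $V$ when it holds of the tuple of colors in $W$. The vertex set of a cell $c$ then has the sort of $\chi(c)$, and its subsets are the vertex sets of the faces of $c$. Impose the tests of each cell on its vertex set.

Distinct cells have distinct vertex sets, so a uniform world on $V$ induces a uniform state of $K_H$. The answer to this instance is therefore (2) divided by the known number of states.

Now $A=\begin{pmatrix}0&M\\M^{\mathsf T}&0\end{pmatrix}$ is unbalanced, and $Z_A$ is multiplicative over components. A nonbipartite component contributes zero, and an isolated vertex contributes a constant. Any other component contributes the sum of (2) over the two choices of left side. Fact A gives hardness. □

The central step is to make an unbalanced gadget proper. We adapt edge stretching, used for graphs by Dyer and Greenhill [14]. Here every cell containing the edge must be subdivided along with it, including cells that index rows and columns.

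Let $e$ be an edge with colors $p,q$, and let $\mathrm{St}$ be the set of cells having $e$ as a face. Then $K\setminus\mathrm{St}$ is a subcomplex. Fix $j\ge0$, and give the indices $0,1,\dots,2j+1$ the alternating colors $p,q,\dots,q$.

Let $t$ range over the sets of at most two consecutive indices. For $c\in\mathrm{St}$ we define a cell $c_t$, whose colors are those of $\chi(c)\setminus\{p,q\}$ and those of $t$. Three of these cells are old:

$$c_\emptyset=c|(\chi(c)\setminus\{p,q\}),\qquad c_{\{0\}}=c|(\chi(c)\setminus\{q\}),\qquad c_{\{2j+1\}}=c|(\chi(c)\setminus\{p\}).$$

All other $c_t$ are new, and are distinct for distinct pairs $(c,t)$. The *stretched complex* $K^j$ consists of $K\setminus\mathrm{St}$ and the new cells, with faces

$$c_t|J=\bigl(c|(J\cup\{p,q\})\bigr)_{t'},\qquad t'=\{i\in t:\text{the color of }i\text{ is in }J\}.\tag{3}$$

Formula (3) also holds for the three old cells, and the face axioms follow. A new cell $c_t$ carries the tests of $c$ if $|t|=2$, and none otherwise. Thus $e$ becomes a path of length $2j+1$, a triangle on $e$ becomes a fan of triangles, and $K^0$ is a copy of $K$.

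For a subcomplex $L$, let $L^j$ consist of $L\setminus\mathrm{St}$ and the cells $c_t$ with $c\in L\cap\mathrm{St}$. This is a subcomplex of $K^j$, and the operation preserves unions and intersections. A state $g$ of $L$ gives a state $g^j$ of $L^j$, which agrees with $g$ on old cells and has $g^j(c_t)=g(c|\chi(c_t))$.

**Lemma 4.** *If $(K,K_1,K_2)$ is unbalanced, then so is $(K^j,K_1^j,K_2^j)$ for some $j\ge1$.*

*Proof.* Let $M_j$ be the matrix of the stretched gadget. We claim that for all states $x$ of $K_1$ and $y$ of $K_2$ there are finitely many reals $\lambda>0$ and coefficients $a_\lambda$ with

$$M_j(x^j,y^j)=\sum_\lambda a_\lambda\lambda^j\qquad\text{for all }j\ge0.\tag{4}$$

If $x$ and $y$ disagree on a common cell, so do $x^j$ and $y^j$, and the left side is always zero. Otherwise put $L=K_1\cup K_2$, $g=x\cup y$ and $F=\mathrm{St}\setminus L$. Fix a valid state $\sigma$ of $K\setminus\mathrm{St}$ that agrees with $g$. We count its valid extensions to $K^j$ that agree with $g^j$.

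Only the new cells $c_t$ with $c\in F$ remain to be assigned. For each index $i$, let $\xi_i$ be the vector of values of $(c_{\{i\}})_{c\in F}$. The end vectors $\xi_0$ and $\xi_{2j+1}$ are fixed by $\sigma$; call them $\xi_\sigma$ and $\eta_\sigma$. The other vectors range freely.

Consider a pair $t=\{i,i+1\}$. By (3), the tests on the cells $c_t$, $c\in\mathrm{St}$, read only cells $d_{t'}$ with $d\in\mathrm{St}$ and $t'\subseteq t$. The value of such a cell is:

- fixed by $\sigma$, if $t'=\emptyset$;
- fixed by $g$ and the colors of $t'$, if $d\in L$;
- an entry of $\xi_i$ or $\xi_{i+1}$, if $d\in F$ and $|t'|=1$;
- free, and read by no other pair, if $d\in F$ and $t'=t$.

So the number of ways to assign $(d_t)_{d\in F}$ and pass these tests is a function $\Phi_\sigma(\xi,\eta)$ of the vector $\xi$ at the even index and the vector $\eta$ at the odd index. It depends on neither $i$ nor $j$. Summing along the path gives

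$$M_j(x^j,y^j)=\sum_\sigma\bigl[(\Phi_\sigma\Phi_\sigma^{\mathsf T})^j\,\Phi_\sigma\bigr](\xi_\sigma,\eta_\sigma).$$

The matrix $\Phi_\sigma\Phi_\sigma^{\mathsf T}$ is positive semidefinite, and its kernel is orthogonal to the columns of $\Phi_\sigma$. Hence only positive eigenvalues contribute, even when $j=0$. This proves (4).

Choose $x,x',y,y'$ that violate (1) for $M$. Let $\delta(j)$ be the difference of the two sides of (1) for $M_j$ at $x^j,x'^j,y^j,y'^j$. By (4), $\delta(j)=\sum_\lambda b_\lambda\lambda^j$ for finitely many distinct $\lambda>0$. If $\delta(j)=0$ for all $j\ge1$, the Vandermonde determinant forces every $b_\lambda$ to vanish. This contradicts $\delta(0)\ne0$. □

We have no control over the number $j$, so we need a stretching strategy that works whatever it is. We use the hyperplanes that cut a simplex into its barycentric subdivision.

**Lemma 5.** *If some gadget is unbalanced, then some proper gadget is unbalanced.*

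*Proof.* A complex is the disjoint union of the subcomplexes lying over its roots, and $M$ is the Kronecker product of their matrices. Identity (1) is preserved by Kronecker products, so we may assume there is one root. A matrix with one row or one column is balanced, so $K_1$ and $K_2$ are nonempty and contain the root.

We stretch edges repeatedly, each time with a $j\ge1$ given by Lemma 4. Throughout, each cell $c$ has a *carrier* $\mathrm{car}(c)$ in the initial complex, and each vertex $v$ has a *point* $\pi(v)\in\mathbb R_{\ge0}^W$. Initially $\mathrm{car}(c)=c$, and $\pi(v)$ is the unit vector of the color of $v$.

When an edge with ends $u,v$ is stretched, each new cell $c_t$ inherits the carrier of $c$. All new vertices receive the same point, a convex combination of $\pi(u)$ and $\pi(v)$ with positive coefficients, chosen below. Three properties are maintained:

1. The carrier of a face of $c$ is a face of $\mathrm{car}(c)$. A cell is in the current $K_i$ exactly when its carrier is in the initial $K_i$.
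2. $\chi(\mathrm{car}(c))$ is the union of the supports of the points of the vertices of $c$.
3. Distinct cells differ in their vertex sets or in their carriers.

Property 1 follows from the definitions. For the others, note that the vertices of $c_t$ are those of $c$ other than $u,v$, together with $e_{\{i\}}$ for $i\in t$. As $j\ge1$, every new cell has a new vertex. The support of that vertex is the union of the supports of $u$ and $v$, which gives property 2. A new cell therefore cannot have the vertex set of an old one. Its vertex set also determines $t$ and the vertex set of $c$, which gives property 3.

For distinct colors $h,h'$, say that an edge *crosses* $\{h,h'\}$ if $\pi_h-\pi_{h'}$ is positive at one end and negative at the other. Process the pairs of colors one at a time. While some edge crosses the current pair, stretch it, and give the new vertices the point of its segment at which $\pi_h=\pi_{h'}$.

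Each step removes a crossing edge. It creates none, since every new edge has a new end. So each pair is finished after finitely many steps.

A finished pair stays finished. Any two vertices of a cell are joined by an edge, so for such a pair $\pi_h-\pi_{h'}$ never takes both signs on one cell. The points of $c_t$ lie in the convex hull of the points of $c$, so this persists.

At the end, the supports of the vertices of each cell form a chain under inclusion. Indeed, if $h$ were in the support of $u$ but not $v$, and $h'$ in that of $v$ but not $u$, the edge joining them would cross $\{h,h'\}$. By properties 1 and 2, each cell other than the root therefore has the same carrier as any of its vertices of largest support.

Cells with the same vertices thus have the same carrier, and property 3 gives (P1). Membership in $K_1$ and $K_2$ depends only on the carrier, which gives (P2). □

The gadget produced may be very large, but it depends only on the model. The last lemma combines Lovász's counting argument [17], as used in [15], with a use of Ramsey's theorem in the manner of [4].

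**Lemma 6.** *If every gadget over every base is balanced, there is a switch.*

*Proof.* Fix a base $W$. Let $X$ be the complex whose cells with color set $I$ are the quadruples of worlds on $I$. Faces are restrictions, and a cell carries a test when all four worlds pass it.

A *morphism* of complexes is a map $f$ that preserves colors and faces, such that $f(c)$ carries every test of $c$. Morphisms $f:K\to X$ correspond bijectively to quadruples of valid states of $K$, through $f(c)=(\sigma_1[c],\dots,\sigma_4[c])$.

Let $L_1$ be the subcomplex of cells of the form $(a,a,a,b)$, let $L_2$ be that of cells $(a,b,a,b)$, and put $L=L_1\cup L_2$. Let $\iota:L\to X$ be the inclusion. Let $\tau:L\to X$ fix $L_1$ and send $(a,b,a,b)$ to $(a,b,b,a)$. Both maps are well defined and injective.

Let $K$ be any complex containing $L$, with arbitrary tests on its cells. For $\varphi\in\{\iota,\tau\}$, let $N(K,\varphi)$ count the morphisms $K\to X$ that extend $\varphi$. The components $a$ and $b$ define states $x,x'$ of $L_1$ and states $y,y'$ of $L_2$. For the gadget $(K,L_1,L_2)$, the left side of (1) is $N(K,\iota)$ and the right side is $N(K,\tau)$. So these numbers are equal.

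Let $N^*$ count only injective morphisms. Grouping morphisms by their kernels gives

$$N(K,\varphi)=\sum_\theta N^*(K/\theta,\varphi).$$

Here $\theta$ ranges over the equivalence relations that respect colors and faces and identify no two cells of $L$. A cell of $K/\theta$ carries all the tests of its members. By induction on the number of cells, $N^*(K,\iota)=N^*(K,\tau)$.

Take $K=X$. The identity extends $\iota$, so some injective morphism $X\to X$ extends $\tau$. For each small $I\subseteq W$ it gives a permutation $\psi_I$ of $\Omega_{|I|}^4$. These permutations satisfy (S1)–(S3), except that they are indexed by sets instead of sorts.

Fix the truth values of the nullary symbols, and let $U$ be a base realizing every sort with those values. Take $W$ from Fact C, with permutations as labels, and label each small $I$ by $\psi_I$. In some copy of $U$ the label depends only on the sort. This defines $\psi_s$ for these sorts, and (S2) holds because a subset of a set in the copy is also in the copy. Repeating this for each choice of nullary values gives a switch. □

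*Proof of Theorem 1.* If there is a switch, apply Lemma 2. Otherwise Lemma 6 gives an unbalanced gadget, Lemma 5 makes it proper, and Lemma 3 gives hardness. □

We now return to programs.

**Theorem 2.** *Fix a function-free program with rational probabilities, and fix its observable literals.*

1. *In each of (a), (b) and (c), inference is in FP if the local model of the program has a switch, and is #P-hard otherwise.*
2. *In (a) and (b), this criterion is decidable from the program. Deciding whether $\mathbb P(\mathbf Q|\mathbf E)>\gamma$, for observable $\mathbf Q,\mathbf E$ and rational $\gamma$, is in P in the first case and PP-complete under Turing reductions in the second. Inputs with $\mathbb P(\mathbf E)=0$ are rejected.*
3. *In (a) and (b), if there is a switch, then the probability of any single ground literal, observable or not, given observable evidence of positive probability, is computable in polynomial time.*

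*Proof.* Part 1 and decidability follow from Lemma 1 and Theorem 1.

The decision problem asks whether $\mathbb P(\mathbf Q\cup\mathbf E)>\gamma\,\mathbb P(\mathbf E)$. By Lemma 1, after clearing denominators this compares two #P functions, so it is in PP. With a switch both sides are in FP. Conversely, binary search on $\gamma$ computes $\mathbb P(\mathbf Q)$, so without a switch the problem is PP-hard.

For part 3, a literal of scope $S$ is a disjoint union of boundedly many events $\omega|S=a$, and Lemma 2 applies to each. □

Lemmas 3 and 5 also give a practical way to prove hardness: exhibit any unbalanced gadget. In the running example, take a triangle on the colors $1,2,3$ with the test $\mathsf{odd}(1,2,3)$. Let $K_1$ consist of the faces of the edge $\{1,2\}$, and $K_2$ of those of $\{2,3\}$.

Varying $\mathsf{noise}(1,2)$ in the rows and $\mathsf{noise}(2,3)$ in the columns gives a submatrix proportional to the first matrix below. Now add the test $\neg\mathsf{alarm}(3,1)$, keep $\mathsf{noise}(2,3)$ false, and vary $\mathsf{faulty}(3)$ in the columns. This gives the second:

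$$\begin{pmatrix}\nu&1-\nu\\1-\nu&\nu\end{pmatrix},\qquad\begin{pmatrix}\nu&0\\1-\nu&1-\nu\end{pmatrix}.$$

So observing odd alone is #P-hard whenever $\nu\ne1/2$, and observing both odd and alarm is #P-hard for all $\mu,\nu$.

For graphs the criterion becomes explicit. We obtain a counting counterpart of Schaefer's theorem for graphs [4], valid for uniform hypergraphs as well. The case $d=1$ is the theorem of Creignou and Hermann [11].

**Theorem 3.** *Fix $d\ge1$ and finitely many quantifier-free formulas about $d$-uniform hypergraphs. Consider counting the hypergraphs on a given vertex set that satisfy a given list of instances of these formulas. Suppose that each formula, under each identification of its variables, defines an empty or affine set of edge-indicator vectors over $\mathbb F_2$. Then the problem is in FP. Otherwise it is #P-hard.*

*Proof.* The affine case is Gaussian elimination. In general, the problem is evaluation for a local model with empty vocabulary, $D_d=\{0,1\}$, and all other $D_k$ singletons. Its tests are the sets in the statement. By Theorem 1 it suffices to show that a switch forces every nonempty test to be affine.

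Let $\psi$ be the permutation for the sort of size $d$, and let $f(x,y,z)$ be the fourth component of $\psi(x,y,x,z)$. By (S3), $f(a,a,b)=f(b,a,a)=b$. By (S1) and (S2), every test is closed under applying $f$ coordinatewise.

Only $f(0,1,0)$ and $f(1,0,1)$ are undetermined. Checking the four cases shows that either $f(x,y,z)$ or $f(f(x,y,z),x,f(x,z,y))$ equals $x\oplus y\oplus z$. A nonempty set closed under this operation is affine. □

Finally, over finite populations determinacy cannot simply be dropped.

**Theorem 4.** *If P ≠ PP, there is a stratified program with hidden predicates whose inference problem over finite populations is neither in FP nor #P-hard.*

*Proof.* Let $\mathrm{is}(G)$ be the number of independent sets of a graph $G$, given by its adjacency matrix with loops allowed. This function is #P-hard by Fact A. For $B\subseteq\mathbb N$, let $f_B(G)=\mathrm{is}(G)$ if the number of vertices of $G$ is in $B$, and $f_B(G)=0$ otherwise.

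We choose $B$ by Ladner's diagonalization [16]. Requirement $2k$ says that the $k$th clocked polynomial-time machine does not compute $f_B$. Requirement $2k+1$ says that the $k$th clocked oracle machine does not compute $\mathrm{is}$ from $f_B$. Put $g(0)=0$, and put $n\in B$ exactly when $g(n)$ is even. Let $g(n+1)=g(n)+1$ if $n$ steps of exhaustive search find a witness to requirement $g(n)$, and $g(n+1)=g(n)$ otherwise. This search consults $B$ only up to $n$, so membership in $B$ is decidable in time polynomial in $n$.

If $g$ stopped at an even value, $f_B$ would be in FP and would agree with $\mathrm{is}$ on all but finitely many graphs. If it stopped at an odd value, $\mathrm{is}$ would reduce to a function of finite support. Either case gives P = PP. So all requirements are met.

Now take the probabilistic facts $0.5::\mathsf{less}(X,Y)$ and $0.5::\mathsf{a}(X)$. Stratified programs express all polynomial-time properties of ordered structures [13]. So we can define an atom $\mathsf{ok}$ that is true exactly when $\mathsf{less}$ is a strict linear order and the population size $n$ is in $B$. Add the rule

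```
clash(X,Y) :- ok, a(X), a(Y).
```

Let only negative clash literals be observable. A query $\mathbf Q$ is then the edge list of a graph $G$. If $n\notin B$ then $\mathbb P(\mathbf Q)=1$. If $n\in B$ then

$$\mathbb P(\mathbf Q)=1-\varepsilon+\varepsilon\,2^{-n}\,\mathrm{is}(G),\qquad\varepsilon=n!/2^{n^2}.$$

So inference is polynomial-time equivalent to $f_B$. □

## 5 Conclusion

For determinate normal programs, and for arbitrary normal programs over an infinite population with no database, one finite condition separates polynomial from #P-hard inference. A single algorithm covers the polynomial side, whether tractability comes from independence or from linear algebra. The running example shows that the boundary depends on what is observed and on the probability values, as well as on the rules.

Several questions remain. We have not classified explanations (MPE and MAP), nor conditional lower probabilities, which involve upper probabilities and so escape Lemma 1. Theorem 4 uses hidden predicates, so a dichotomy over finite populations may still hold when every predicate is observable. Our hardness results use Turing reductions, whereas those of [8] are many-one. Finally, our search for a switch is exhaustive, and the exact complexity of recognizing tractable programs is open.

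## References

1. F. G. Abramson and L. A. Harrington. Models without indiscernibles. *J. of Symbolic Logic*, 43(3):572–600, 1978.
2. A. Amarilli and İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Logical Methods in Computer Science*, 18(1), 2022.
3. A. Blass, Y. Gurevich, and D. Kozen. A zero-one law for logic with a fixed-point operator. *Information and Control*, 67:70–90, 1985.
4. M. Bodirsky and M. Pinsker. Schaefer's theorem for graphs. *J. of the ACM*, 62(3), 2015.
5. N. Bridges and E. Samperton. Towards a complexity-theoretic dichotomy for TQFT invariants. arXiv:2503.02945, 2025.
6. A. A. Bulatov. The complexity of the counting constraint satisfaction problem. *J. of the ACM*, 60(5), 2013.
7. A. A. Bulatov and M. Grohe. The complexity of partition functions. *Theoretical Computer Science*, 348:148–186, 2005.
8. F. G. Cozman and D. D. Mauá. The complexity of inferences and explanations in probabilistic logic programming. In *ECSQARU*, 2017.
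9. F. G. Cozman and D. D. Mauá. On the semantics and complexity of probabilistic logic programs. *J. of Artificial Intelligence Research*, 60:221–262, 2017.
10. F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262:96–141, 2018.
11. N. Creignou and M. Hermann. Complexity of generalized satisfiability counting problems. *Information and Computation*, 125:1–12, 1996.
12. N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. of the ACM*, 59(6), 2012.
13. E. Dantsin, T. Eiter, G. Gottlob, and A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys*, 33(3):374–425, 2001.
14. M. Dyer and C. Greenhill. The complexity of counting graph homomorphisms. *Random Structures and Algorithms*, 17:260–289, 2000.
15. M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM J. on Computing*, 42(3):1245–1274, 2013.
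16. R. E. Ladner. On the structure of polynomial time reducibility. *J. of the ACM*, 22(1):155–171, 1975.
17. L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:321–328, 1967.
18. J. Nešetřil and V. Rödl. Ramsey classes of set systems. *J. of Combinatorial Theory, Series A*, 34(2):183–201, 1983.
19. T. Sato. A statistical learning method for logic programs with distribution semantics. In *Int. Conf. on Logic Programming*, pages 715–729, 1995.
20. F. Q. Weitkämper. An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions. *Theory and Practice of Logic Programming*, 21(6), 2021.
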